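\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\mainmatter

\title{Simple Explicit Games require Polylogarithmic Supports for Well-Supported Nash Equilibria below 2/3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simple Explicit Games require Polylogarithmic Supports}
\institute{}
\maketitle

\begin{abstract}
Anbalagan, Norin, Savani and Vetta~\cite{ANSV13} proved that, for each
$\epsilon<\frac23$, there are win-lose games with at most $n$ strategies per
player in which every $\epsilon$-well-supported Nash equilibrium has a support
of cardinality $\Omega(\sqrt[3]{\log n})$. We give a short, self-contained
proof using an explicit game. One player names a label $a$ and a set $Y$, the
other names sets $X$ and $Z$, and the payoffs are read off from the four
incompatible conditions $a\in X$, $X\subseteq Y$, $Y\subseteq Z$, $a\notin Z$.
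Good responses are found by taking unions, and the threshold $\frac23$ comes
from bounding one expectation in two ways. A longer chain of inclusions,
together with a theorem of Chv\'atal and Szemer\'edi, gives the lower bound
$\Omega((\log n)^{(1-\epsilon)/4})$ for each fixed $\epsilon<1$. For these
explicit games the implied constants depend on $\epsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}

At a Nash equilibrium of a bimatrix game, each pure strategy in use is optimal
against the opponent's mixed strategy. This requirement can be relaxed on
average or strategy by strategy. An \emph{$\epsilon$-Nash equilibrium} asks that
each player's expected payoff be at most $\epsilon$ below the optimum. An
\emph{$\epsilon$-well-supported Nash equilibrium} ($\epsilon$-WSNE) asks the same
of every pure strategy in the two supports. The second notion is central to the
proofs that equilibria are PPAD-hard to compute~\cite{DGP09,CDT09}.

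Equilibria with small supports can be found by enumeration, so it is natural to
ask how small the supports can be. With payoffs in $[0,1]$, two strategies per
player suffice for a $\frac12$-Nash equilibrium~\cite{DMP09}, and
$O(\epsilon^{-2}\log n)$ suffice for an $\epsilon$-WSNE~\cite{KS10}. Logarithmic
lower bounds hold for $\epsilon<\frac12$~\cite{Alt94,FNS07}. Anbalagan, Norin,
Savani and Vetta~\cite{ANSV13} passed $\frac12$ for well-supported equilibria,
with a lower bound of $\Omega(\sqrt[3]{\log n})$ for all $\epsilon<\frac23$.
Later, Anbalagan, Huang, Lovett, Norin, Vetta and Wu~\cite{AHL15} used a theorem
of Haight in additive number theory to exclude supports of constant size for all
$\epsilon<1$. They state no rate of growth in $n$.

The proof in~\cite{ANSV13} has two parts. First, a random tournament provides a
game whose digraph has no cycle of length at most four, and in which every small
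support can be beaten. Second, an equilibrium with small supports is made
rational and blown up into a bipartite digraph, which contradicts a theorem of
Caccetta-H\"aggkvist type: if each vertex has arcs to more than a third of the
opposite side, then there is a cycle of length at most four.

That theorem was also obtained by Li~\cite{Li13} and, for sides of unequal size,
by Ning and Ge~\cite{NG13}. The proofs in~\cite{ANSV13,NG13} count arcs between
the distance layers around a vertex of maximum degree. Seymour and
Spirkl~\cite[5.1 and 5.2]{SS20} instead average the weight of the third layer and
apply the Cauchy-Schwarz inequality. The analogue for longer cycles was recently
settled by Ning and by Ai, Gutin, Hao and Liu; see~\cite{AGHL26}.

\subsection{Our Results}

We reprove the main theorem of~\cite{ANSV13} as Theorem~\ref{thm:main}. The
two-part outline is theirs, and we simplify both parts.

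The main change is the game. It is explicit, so there is no tournament, union
bound or asymptotic estimate. The absence of short cycles is a chain of three
inclusions, and the cube root comes from taking a union of $k$ sets three times.
Two ingredients have precedents. Choosing a point to escape the opponent's set
is the mechanism behind the logarithmic bounds of~\cite{Alt94,FNS07}. Avoiding
short cycles by recording a history of bounded depth and attaching an unused
label is a device from finite model theory~\cite{Ros11,BGO14}.

The second part, Theorem~\ref{thm:third}, becomes one inequality about a pair of
rows, averaged over the mixed strategies themselves. The underlying count is
that of Seymour and Spirkl. Arranged in this way, it needs no distance layers,
no rational approximation and no blow-up.

After the proof we add two supplements, on which it does not depend. The constant
in our bound depends on $\epsilon$, whereas the games of~\cite{ANSV13} serve all
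$\epsilon<\frac23$ at once; a remark derives this uniform version from
Theorem~\ref{thm:third} too, using their games. Then Theorem~\ref{thm:all}
lengthens our chain of inclusions to give a lower bound of
$\Omega((\log n)^{(1-\epsilon)/4})$ for each fixed $\epsilon<1$. This is a
quantitative form of the result of~\cite{AHL15} that does not use Haight's
theorem.

\section{A Short Proof of the Lower Bound on Support Size}

A \emph{win-lose game} is a pair of $0$-$1$ matrices $A$ and $B$ of the same
dimensions, and $n$ denotes the larger dimension. Let ${\bf p}$ and ${\bf q}$ be
probability distributions on the rows and the columns. A row $r$ \emph{earns}
$\E_{c\sim{\bf q}}A_{rc}$, and a column $c$ \emph{earns} $\E_{r\sim{\bf p}}B_{rc}$.
For $\epsilon\ge0$, the pair $({\bf p},{\bf q})$ is an \emph{$\epsilon$-WSNE} if
each row in the support of ${\bf p}$ earns at most $\epsilon$ less than the best
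row, and each column in the support of ${\bf q}$ earns at most $\epsilon$ less
than the best column.

\begin{theorem}[\cite{ANSV13}]\label{thm:main}
Fix $\epsilon<\frac23$. There are win-lose games, with $n$ arbitrarily large, in
which the larger support of every $\epsilon$-WSNE has cardinality
$\Omega(\sqrt[3]{\log n})$.
\end{theorem}

We view a win-lose game as a bipartite digraph. Row $r$ \emph{beats} column $c$,
written $r\to c$, if $A_{rc}=1$. Column $c$ \emph{beats} row $r$, written
$c\to r$, if $B_{rc}=1$.

\medskip
\noindent{\tt The Construction.}\\
Take positive integers $k$ and $N$, and a set of $N$ labels. A row is a pair
$(a,Y)$ and a column is a pair $(X,Z)$, where $a$ is a label and $X,Y,Z$ are sets
of labels with
\[
|X|\le k,\qquad |Y|\le k^2,\qquad |Z|\le k^3 .
\]
The payoffs are given by
\begin{align*}
(X,Z)\to(a,Y) &\quad\Longleftrightarrow\quad a\in X \ \text{ and }\ Y\subseteq Z,\\
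(a,Y)\to(X,Z) &\quad\Longleftrightarrow\quad X\subseteq Y \ \text{ and }\ a\notin Z.
\end{align*}
Both players can respond well to a small support.

\begin{lemma}\label{lem:respond}
If ${\bf p}$ and ${\bf q}$ have supports of cardinality at most $k$, then some
column earns $1$ and some row earns at least $1-k^3/N$.
\end{lemma}
\begin{proof}
For the column, let $X$ consist of the labels $a$ of the rows in the support of
${\bf p}$, and let $Z$ be the union of their sets $Y$. For the row, let $Y$ be the
union of the sets $X$ in the support of ${\bf q}$, and let $a$ be the label least
likely to lie in $Z$ under ${\bf q}$. As $|Z|\le k^3$, this probability is at most
$k^3/N$.
\qed
\end{proof}

\begin{lemma}\label{lem:walk}
The game has no closed walk of length four.
\end{lemma}
\begin{proof}
Suppose that $(a,Y)\to(X,Z)\to(a',Y')\to(X',Z')\to(a,Y)$. The last three arcs,
read from right to left, give $a\in X'\subseteq Y'\subseteq Z$. The first gives
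$a\notin Z$.
\qed
\end{proof}

A walk may repeat vertices, so this also excludes a digon $r\to c\to r$. We now
show that such a game always has a poorly paid strategy in use.

\begin{theorem}\label{thm:third}
Let ${\bf p}$ and ${\bf q}$ be mixed strategies in a win-lose game with no closed
walk of length four. Then some strategy in their supports earns at most
$\frac13$.
\end{theorem}
\begin{proof}
Discard the strategies outside the supports, and suppose that all the others earn
more than $\frac13$. Scale down each row of $A$ to obtain a matrix $F$ with
$0\le F_{rc}\le A_{rc}$ and $\E_{c\sim{\bf q}}F_{rc}=\frac13$ for every $r$. We
claim that any rows $r$ and $s$, equal or not, satisfy
\begin{equation}\label{eq:pair}
\E_{c\sim{\bf q}}\big[\,F_{rc}B_{sc}+F_{sc}B_{rc}+F_{rc}F_{sc}\,\big]\ \le\ \tfrac13 .
\end{equation}
The first term is non-zero only if $r\to c\to s$, and the second only if
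$s\to c\to r$. There is no closed walk of length four, so one of these two terms
vanishes for all $c$; by symmetry, let it be the second. What remains is
$F_{rc}(B_{sc}+F_{sc})$. This is at most $F_{rc}$, because $s$ and $c$ do not form
a digon, and (\ref{eq:pair}) follows.

Now average (\ref{eq:pair}) over independent $r,s\sim{\bf p}$. Every column earns
more than $\frac13$, so each of the first two terms has mean greater than
$\frac19$. The third has mean
$\E_c\big[(\E_rF_{rc})^2\big]\ge(\E_c\E_rF_{rc})^2=\frac19$. The total exceeds
$\frac13$, a contradiction.
\qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Put $\delta=\frac23-\epsilon$, take any $k\ge1$, and construct the game with
$N=\lfloor k^3/\delta\rfloor+1$. Suppose that both supports of an $\epsilon$-WSNE
have cardinality at most $k$. By Lemma~\ref{lem:respond}, every strategy in them
earns at least $1-k^3/N-\epsilon>\frac13$. This contradicts Lemma~\ref{lem:walk}
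and Theorem~\ref{thm:third}. Finally, $N\le n\le 4^N$, so $n$ tends to infinity
with $k$, and $\log_2 n\le 2N\le 4k^3/\delta$.
\qed

\medskip
This completes the proof. To obtain $n\times n$ games for every large $n$, take
the largest $k$ with $4k^3/\delta\le\log_2 n$ and duplicate rows and columns,
which preserves both lemmas.

\begin{remark}
For a constant independent of $\epsilon$, apply Theorem~\ref{thm:third} to the
tournament game of~\cite{ANSV13}. Here are the details. Let $K=k^2$ and $M=8^K$.
By the argument of Erd\H{o}s~\cite{Erd63}, the probability that some $K$ nodes of
a random $M$-node tournament have no common in-neighbour is at most
\[
M^K(1-2^{-K})^{M-K}<e^{3K^2+1-4^K}\le1 .
\]
Fix a tournament in which this does not happen. Rows are nodes and columns are
$k$-tuples of nodes, so $n=8^{k^3}$. A tuple beats its entries, and a node beats a
tuple if it has arcs to all its entries. Any $k$ strategies of one player are then
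beaten by a single strategy of the other. A closed walk $r\to c\to s\to c'\to r$
would put both $(r,s)$ and $(s,r)$ in the tournament. So, for all
$\epsilon<\frac23$ at once, Theorem~\ref{thm:third} shows that every
$\epsilon$-WSNE has a support larger than $k=\sqrt[3]{\log_8 n}$.
\end{remark}

As observed in~\cite{ANSV13}, a directed $6$-cycle shows that the constant
$\frac13$ in Theorem~\ref{thm:third} is best possible. To pass $\frac23$ we
exclude longer cycles, which only requires a longer chain of inclusions. In place
of Theorem~\ref{thm:third} we use a theorem of Chv\'atal and
Szemer\'edi~\cite{CS83}: a digraph without loops or parallel arcs that has $v$
vertices and minimum out-degree $d\ge1$ contains a directed cycle of length at
most $2v/(d+1)$.

\begin{theorem}\label{thm:all}
Fix $\epsilon<1$. There are win-lose games, with $n$ arbitrarily large, in which
the larger support of every $\epsilon$-WSNE has cardinality
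$\Omega((\log n)^{(1-\epsilon)/4})$. The implied constant depends on $\epsilon$.
\end{theorem}
\begin{proof}
Let $g=\lfloor 4/(1-\epsilon)\rfloor$ and $k\ge2$, and take $N=k^{g+1}$ labels. A
strategy of either player is a sequence $S=(S_0,\dots,S_{g-1})$ of sets of labels
with $|S_0|=1$ and $|S_i|\le k^i$. Thus $N\le n\le (N+1)^{2k^{g-1}}$ and
$\log n=O(k^g)$, so it suffices to exclude equilibria whose supports both have
cardinality at most $k$. Let $S$ beat $T$ if
\[
T_i\subseteq S_{i+1}\ \text{ for } 0\le i\le g-2,
\qquad\text{and}\qquad S_0\cap(T_0\cup\dots\cup T_{g-1})=\emptyset .
\]

Any $k$ strategies involve at most $k+\dots+k^g<N$ labels. Hence they are all
beaten by one strategy, formed from an unused label and the unions of their sets.
Moreover, there is no closed walk $S^0\to S^1\to\dots\to S^\ell=S^0$ with
$1\le\ell\le g$. Indeed, such a walk would give
$S^0_0=S^\ell_0\subseteq S^{\ell-1}_1\subseteq\dots\subseteq S^1_{\ell-1}$,
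contrary to $S^0\to S^1$.

Suppose that $({\bf p},{\bf q})$ is an $\epsilon$-WSNE with supports of
cardinality at most $k$, and put $\mu=\frac12({\bf p}+{\bf q})$. Both best
responses earn $1$, so each strategy in the support of $\mu$ beats a set of
$\mu$-measure at least $\frac12(1-\epsilon)$. Replace each such strategy $S$ by
$\lceil L\mu(S)\rceil$ copies, with the same arcs. The resulting digraph has at
most $L+2k$ vertices and minimum out-degree at least $\frac12(1-\epsilon)L$. It
therefore has a cycle of length at most $4(1+2k/L)/(1-\epsilon)$, which is less
than $g+1$ for large $L$. This cycle projects to a closed walk of length at most
$g$, a contradiction.
\qed
\end{proof}

\section{Conclusion}

The lower bound below $\frac23$ needs only four incompatible conditions on sets
and one averaging argument. The exponent $\frac13$ reflects the sizes $k$, $k^2$
and $k^3$ of the sets that carry a label around a $4$-cycle. For
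$\frac12\le\epsilon<\frac23$, our proof leaves unchanged the gap between this
exponent and the logarithmic upper bound of~\cite{KS10}. It would be interesting
to know whether $4$-cycles can be excluded more cheaply, and to find the best
exponent in Theorem~\ref{thm:all} as a function of $\epsilon$.

\end{document}
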